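# A Riemann mapping theorem for nearly conformal transformations in three dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conformal deformations preserve the angles of a mesh, but in three dimensions they reduce to Möbius transformations. We show that a Riemann mapping theorem survives if conformality is imposed in the least squares sense, with the weight $\operatorname{dist}(\cdot,\partial\Omega)^{-1-2s}$ on the deformed shape $\Omega$. Let $\Omega\subset\mathbf R^3$ be a bounded Lipschitz domain whose boundary is a topological sphere. For $0<s<1$, it is the image of the ball under a quasiconformal map of finite weighted energy if and only if its normal belongs to $H^s(\partial\Omega)$. For $s\ge1$ only round balls are such images. If $\Omega$ is smooth, the least energy multiplied by $1-s$ converges to the Willmore energy $\int_{\partial\Omega}(\kappa_1-\kappa_2)^2$ as $s\nearrow1$. For $0<s<1$ we also characterise the Lipschitz shapes that can be reached from a bounded smooth reference domain of any topology. In dimensions $d\ge4$ the mapping theorem fails even for smooth shapes.

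## 1. Introduction

A shape optimisation problem asks for a minimiser of a function $J$ over a family of domains in $\mathbf R^d$. In the *method of mappings* these domains are written as $\Omega=T(\Omega_0)$, and a mesh of the reference domain $\Omega_0$ is carried along by $T$. The state equation is solved on the transported mesh, so $T$ should distort angles as little as possible.

In the plane, the Riemann mapping theorem says that all bounded simply connected shapes can be reached without angle distortion. This is used in [14] and by Iglesias, Sturm and Wechsung [11], who penalise the residual of the Cauchy–Riemann equations. When no conformal map exists, they weight the squared residual by $\epsilon/(\operatorname{dist}(\cdot,\partial\Omega)+\epsilon)$ in order to protect the elements near the boundary. For $d\ge3$ they suggest penalising the residual of

$$DT^\top DT=(\det DT)^{2/d}I. \tag{1.1}$$

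By Liouville's theorem, exact solutions of (1.1) produce no new bounded shapes from a ball. It is left open in [11] what nearly conformal maps can achieve instead.

We determine which Lipschitz shapes can be reached when the normalised residual of (1.1) is square integrable against $\operatorname{dist}(\cdot,\partial\Omega)^{-1-2s}$. For $d=3$, $0<s<1$ and smooth $\Omega_0$ there are exactly two conditions. The domains must be homeomorphic by a map that is conformal on the boundary *surface*, and the normal of $\Omega$ must lie in $H^s$. The first condition is automatic for topological balls. For these, Liouville's rigidity returns at $s=1$, and for smooth shapes the rate at which the least energy diverges is the Willmore energy.

Gehring and Väisälä [8] studied the least maximal distortion needed to map a spatial domain onto the ball. Badger, Gill, Rohde and Toro [4] deduce rectifiability of a quasisphere from decay of the maximal distortion near the sphere. In the other direction, Semmes [22], Toro [23] and Müller and Šverák [18] parametrise surfaces whose normal has small mean oscillation or lies in $H^1$. Planar relations between boundary regularity and conformal or nearly conformal maps can be found in [3, 6]. The new point here is a necessary and sufficient condition in space. It requires no smallness and admits edges and tips. Our limit formula is in the spirit of [5]. The Willmore energy also arises from a different divergent volume integral in [9].

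Several tools are borrowed. The factorisation into maps of small distortion is due to Ahlfors [1], and extensions of maps close to similarities go back to Tukia and Väisälä [24]. Lemma 2.7 is a variant of the stability theorems of Reshetnyak [21] and of Faraco and Zhong [28]. Its proof, and the truncation in Lemma 5.1, follow ideas of Friesecke, James and Müller [7].

### Structure of the paper

Section 2 introduces the weighted energy and states the results. Section 3 proves that the two conditions are necessary, and Section 4 that they are sufficient. Section 5 treats the exponent $s=1$. Section 6 contains examples, including a negative one for $d\ge4$. Two auxiliary lemmas are proved in the appendix.

## 2. Nearly conformal mappings

### 2.1. Weighted conformality

Throughout, $\Omega_0\subset\mathbf R^d$ is a bounded $C^\infty$ domain. The domain $\Omega\subset\mathbf R^d$ is bounded and Lipschitz, that is, locally the region below a Lipschitz graph. Their boundaries are $\Gamma_0$ and $\Gamma$, with outward normals $\nu_0$ and $\nu$. We write $d_\Gamma=\operatorname{dist}(\cdot,\Gamma)$ and denote the unit ball by $\mathbb B$. Unless stated otherwise, $d=3$.

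Matrices carry the Frobenius norm, and $\operatorname{dev}$ denotes the trace-free part. We write $X\approx Y$ if $X/Y$ lies between two positive constants.

**Definition 2.1.** The *defect* of a $d\times d$ matrix $A$ with $\det A>0$ is
$$\delta(A)=\big|(\det A)^{-2/d}A^\top A-I\big|.$$
A homeomorphism $T\in W^{1,d}_{\rm loc}$ is *quasiconformal* if $\det DT>0$ a.e. and $\delta_T:=\delta(DT)$ is essentially bounded. For a quasiconformal map $T$ of $\Omega_0$ onto $\Omega$ and $s\ge0$ we set
$$E_s(T)=\int_\Omega\frac{\eta^2}{d_\Gamma^{1+2s}}\,dy,\qquad \eta:=\delta_T\circ T^{-1}.$$

The defect is thus measured on the deformed shape. Dividing the weight of [11] by $\epsilon$ and letting $\epsilon\to0$ gives the weight of $E_0$. If $E_s(T)$ is finite, then so is $E_{s'}(T)$ for $s'<s$, and the root mean square of $\eta$ over the layer $\{d_\Gamma<r\}$ is $o(r^s)$.

**Definition 2.2.** A homeomorphism $f:\Gamma_0\to\Gamma$ is *conformal* if it is quasiconformal in oriented Lipschitz charts and its differential is a.e. a multiple of a linear isometry.

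**Problem 2.3.** Given $\Omega_0$ and $s$, find all $\Omega$ for which there is a quasiconformal map $T$ of $\Omega_0$ onto $\Omega$ with $E_s(T)<\infty$.

### 2.2. The mapping theorem

**Theorem 2.4.** *Let $d=3$ and $0<s<1$. There is a quasiconformal map $T$ of $\Omega_0$ onto $\Omega$ with $E_s(T)<\infty$ if and only if both of the following hold.*

*(a) There is an orientation-preserving homeomorphism $h:\overline\Omega_0\to\overline\Omega$ whose restriction to $\Gamma_0$ is conformal.*

*(b) The normal $\nu$ belongs to $H^s(\Gamma)$, that is,*
$$\int_\Gamma\int_\Gamma\frac{|\nu(y)-\nu(y')|^2}{|y-y'|^{2+2s}}\,dy\,dy'<\infty.$$

*In that case $T$ can be chosen as a smooth diffeomorphism of $\Omega_0$ onto $\Omega$ with the boundary values of any given $h$ as in (a).*

**Corollary 2.5.** *Let $d=3$, $0<s<1$, and let $\Gamma$ be homeomorphic to a sphere. There is a quasiconformal map $T$ of $\mathbb B$ onto $\Omega$ with $E_s(T)<\infty$ if and only if $\nu\in H^s(\Gamma)$. Its boundary values are unique up to a Möbius automorphism of $\mathbb B$.*

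**Theorem 2.6.** *Let $d=3$ and let $\Gamma$ be homeomorphic to a sphere. Denote by $\mathcal E_s(\Omega)$ the infimum of $E_s$ over all quasiconformal maps of $\mathbb B$ onto $\Omega$.*

*(i) For $s\ge1$, $\mathcal E_s(\Omega)$ is finite if and only if $\Omega$ is a round ball.*

*(ii) If $\Gamma$ is smooth, with principal curvatures $\kappa_1,\kappa_2$, then*
$$\lim_{s\nearrow1}(1-s)\,\mathcal E_s(\Omega)=\mathcal W:=\int_\Gamma(\kappa_1-\kappa_2)^2.$$

No common bound on the distortion is imposed in the infimum.

### 2.3. Quasiconformal mappings and Lipschitz domains

We use the following classical facts. An embedding $F$ is *quasisymmetric* if $|x-y|\le\tau|x-z|$ implies $|F(x)-F(y)|\le\vartheta(\tau)|F(x)-F(z)|$, for some homeomorphism $\vartheta$ of $[0,\infty)$.

**(F1)** A quasiconformal map between bounded Lipschitz domains extends to a quasisymmetric homeomorphism of the closures. For $d\ge3$ its boundary map is quasiconformal in Lipschitz charts. In particular, the boundary map and its inverse preserve null sets and are a.e. differentiable with invertible differential [26, 27]. Quasiconformal maps between closed smooth surfaces are quasisymmetric [2].

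**(F2)** Consider a sequence of quasiconformal embeddings of a domain in $\mathbf R^n$ with uniformly bounded defects, normalised by similarities at two points. A subsequence converges locally uniformly, together with the inverses, to a quasiconformal embedding. If $n\ge3$ and the defects tend to zero in measure, the limit is a Möbius transformation. If $n=2$ and the Beltrami coefficients converge locally in measure, the limit map has the limit coefficient [2, 12, 21].

**(F3)** There are a smooth closed surface $\Sigma$, a diffeomorphism $\Theta$ of $\Sigma\times(-1,1)$ onto a neighbourhood of $\Gamma$, and a Lipschitz function $g:\Sigma\to(-1,1)$ such that $\Theta(p,\sigma)\in\Omega$ exactly when $\sigma<g(p)$. They are obtained from a smooth approximation of $\Gamma$ and the flow of a transversal vector field [10]. The map $\Phi(p)=\Theta(p,g(p))$ is bi-Lipschitz from $\Sigma$ onto $\Gamma$.

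For $3\times3$ matrices put $Q(A)=|A|^3-3^{3/2}\det A$. This function is nonnegative and vanishes exactly on the nonnegative multiples of rotations. Expressing it in singular values gives
$$Q(A)\le C\,\delta(A)^2\det A\qquad\text{if }\det A>0. \tag{2.1}$$

**Lemma 2.7.** *For every $\Lambda$ there are $\varepsilon,C>0$ with the following property. Let $F\in W^{1,3}(B_2;\mathbf R^3)$ satisfy*
$$\int_{B_2}|DF|^3\le\Lambda,\qquad\int_{B_2}Q(DF)\le\varepsilon,\qquad\int_{B'}|F-\mathrm{id}|\le\varepsilon$$
*for some ball $B'\subset B_1$ of radius $1/4$. Then there is a Möbius transformation $N$ with*
$$\|F-N\|_{H^1(B_1)}^2\le C\int_{B_2}Q(DF).$$
*By decreasing $\varepsilon$ one can make $N$ lie in any given neighbourhood of the identity.*

Near $\Gamma_0$ we identify $(x,t)\in\Gamma_0\times[0,t_1]$ with the point $x-t\nu_0(x)$.

**Lemma 2.8.** *Let $h:\overline\Omega_0\to\overline\Omega$ be an orientation-preserving homeomorphism. Let $T$ be continuous on $\Gamma_0\times[0,t_1]$ and equal to $h$ on $\Gamma_0$. Suppose that for $t>0$ it is smooth, takes values in $\Omega$ and has positive Jacobian. Then $T$ agrees near $\Gamma_0$ with a diffeomorphism of $\Omega_0$ onto $\Omega$.*

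## 3. Necessary conditions

In this section $T$ is a fixed quasiconformal map of $\Omega_0$ onto $\Omega$, and $S=T^{-1}$. Constants may depend on $T$.

### 3.1. Conformal boundary values

**Proposition 3.1.** *Let $d\ge3$. If $E_0(T)<\infty$, then $T|_{\Gamma_0}$ is conformal.*

*Proof.* By Fubini's theorem,
$$\int_\Gamma\Big(r^{-d}\int_{B(y,r)\cap\Omega}\eta^2\Big)dy\le C\int_{\{d_\Gamma<r\}}\frac{\eta^2}{d_\Gamma}\longrightarrow0\qquad(r\to0).$$
Hence the bracket tends to zero for a.e. $y\in\Gamma$ along a sequence $r_n\to0$. Fix such a $y$ at which $\Gamma$ has a tangent plane and $S|_\Gamma$ has an invertible differential $A$.

The maps $z\mapsto(S(y+r_nz)-S(y))/r_n$ are uniformly quasisymmetric, and their boundary values converge to $A$. A subsequence therefore converges to an embedding of a closed half-space that extends $A$. By (F2) this embedding is a Möbius transformation on the unit half-ball. Thus $A$ is a multiple of an isometry. ∎

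### 3.2. A defining function

For $y\in\Omega$ put
$$r_y=d_\Gamma(y),\qquad B_y=B(y,r_y/2),\qquad \ell_y=\operatorname{dist}(S(y),\Gamma_0),\qquad\eta_y^2=\frac1{|B_y|}\int_{B_y}\eta^2.$$
By quasisymmetry, $\operatorname{diam}S(B(y,cr_y))\approx\ell_y$ for each fixed $c\in(0,1/2]$.

**Lemma 3.2.** *There is $\varepsilon_0>0$ with the following property. If $\eta_y\le\varepsilon_0$, there is a Möbius transformation $M_y$ that maps $B(y,r_y/10)$ into $S(B_y)$ and has conformal factor $\approx\ell_y/r_y$ on $B(y,r_y/25)$. If also $\eta_{y'}\le\varepsilon_0$ and $|y-y'|\le r_y/25$, then $R=M_{y'}^{-1}\circ M_y$ satisfies*
$$r_y^{-1}|R-\mathrm{id}|+|DR-I|\le C(\eta_y+\eta_{y'})\quad\text{on }B(y,r_y/25). \tag{3.1}$$

*Proof.* Rescale so that $B_y$ becomes $B_4$. If $\varepsilon_0$ is small, (F2) gives a Möbius transformation $M$ such that $F=T\circ M$ is defined and uniformly close to the identity on $B_2$. By (2.1) and a change of variables,
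$$\int_{B_2}Q(DF)\le C\eta_y^2,\qquad\int_{B_2}|DF|^3\le C.$$
Take $N$ from Lemma 2.7, and set $M_y=M\circ N^{-1}$ and $F_y=T\circ M_y$. Then $F_y-\mathrm{id}=(F-N)\circ N^{-1}$.

In the original scale, the root mean square of $F_y-\mathrm{id}$ on $B(y,r_y/10)$ is at most $C\eta_yr_y$. Its supremum there is at most $\theta r_y$, where $\theta\to0$ with $\varepsilon_0$. Since $M_y=S\circ F_y$ has no pole in this ball, the first assertion follows.

Both $F_y$ and $F_{y'}$ are uniformly close to the identity on $B(y,r_y/20)$. By degree theory, the image of this ball under $F_{y'}$ contains $F_y(B(y,r_y/25))$. Hence $R=F_{y'}^{-1}\circ F_y$ is uniformly close to the identity on $B(y,r_y/25)$, and there
$$R-\mathrm{id}=(F_y-\mathrm{id})-(F_{y'}-\mathrm{id})\circ R.$$
This bounds the root mean square of $R-\mathrm{id}$ by $C(\eta_y+\eta_{y'})r_y$. Near the identity of the Möbius group, the $L^2$ and $C^1$ distances on a ball are comparable. This gives (3.1). ∎

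Let $\mathcal P$ be the set of polynomials $a|z|^2+b\cdot z+c$ with $|b|^2-4ac=1$. Its elements satisfy
$$\operatorname{dev}D^2P=0,\qquad D^3P=0,\qquad|\nabla P|^2=1+\tfrac23P\Delta P. \tag{3.2}$$
If $M$ is a Möbius transformation with conformal factor $\lambda_M$, then $P\mapsto(P\circ M)/\lambda_M$ preserves $\mathcal P$. It suffices to check this for similarities and for $z\mapsto z/|z|^2$. We now build a function on $\Omega$ that nearly satisfies (3.2).

**Lemma 3.3.** *Suppose that $E_s(T)<\infty$, where either $0<s<1$, or $s=1$ and $\Omega_0=\mathbb B$. Then there are $q\in C^\infty(\Omega)$ and a function $e\ge0$ with $\int_\Omega e^2d_\Gamma^{-1-2s}<\infty$ such that*
$$|q|\le Cd_\Gamma,\qquad|\nabla q|\le C,\qquad q\ge-o(d_\Gamma)\ \text{ as }d_\Gamma\to0, \tag{3.3}$$
$$d_\Gamma|\operatorname{dev}D^2q|+d_\Gamma^2|D^3q|\le Ce,\qquad\big||\nabla q|^2-1\big|\le C\big(e+d_\Gamma|D^2q|\big). \tag{3.4}$$

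*Proof.* If $\Omega_0=\mathbb B$, put $\gamma=0$ and $P_y(x)=(1-|x|^2)/2$. Otherwise put $\gamma=1$ and $P_y(x)=(x_y-x)\cdot\nu_0(x_y)$, where $x_y\in\Gamma_0$ is a point nearest to $S(y)$. In the second case $|P_y(x)-\operatorname{dist}(x,\Gamma_0)|\le C|x-x_y|^2$ on $\Omega_0$. In both cases $P_y\in\mathcal P$, and for $|y-y'|\le r_y/25$ we have
$$|P_y|\le C\ell_y,\qquad P_y\ge-C\gamma\ell_y^2,\qquad|P_y-P_{y'}|\le C\gamma\ell_y^2\qquad\text{on }S(B_y).$$

Define $q_y=(P_y\circ M_y)/\lambda_{M_y}$ if $\eta_y\le\varepsilon_0$, and $q_y(z)=r_y+z_1-y_1$ otherwise. Then $q_y\in\mathcal P$. We claim that on $B(y,r_y/25)$
$$|q_y|\le Cr_y,\qquad q_y\ge-C\gamma\ell_yr_y,\qquad|q_y-q_{y'}|\le C(\eta_y+\eta_{y'}+\gamma\ell_y)r_y. \tag{3.5}$$
The first two bounds follow from Lemma 3.2. If $\eta_y$ or $\eta_{y'}$ exceeds $\varepsilon_0$, the third follows from the first, since the functions are quadratic polynomials. Otherwise it follows from (3.1) and the identity
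$$q_y-q_{y'}=\frac{(P_y-P_{y'})\circ M_y}{\lambda_{M_y}}+\frac{q_{y'}\circ R}{\lambda_R}-q_{y'}.$$

Choose points $y_i$ such that the balls $B(y_i,r_i/200)$ cover $\Omega$ and the balls $B_{y_i}$ have bounded overlap. Here the index $i$ stands for $y_i$. Let $\chi_i$ be a Whitney partition of unity subordinate to $U_i=B(y_i,r_i/100)$, and set
$$q=\sum_i\chi_iq_i,\qquad e_i=\gamma\ell_i+\sum_{j:\,U_j\cap U_i\neq\emptyset}\eta_j,\qquad e=\sum_ie_i\mathbf 1_{U_i}.$$
By (3.5), $|D^k(q-q_i)|\le Ce_ir_i^{1-k}$ on $U_i$ for $k\le3$. The numbers $e_i$ are bounded, and $\ell_i\to0$ as $r_i\to0$. Together with (3.2) and (3.5), this gives (3.3) and (3.4).

It remains to show that $\sum e_i^2r_i^{2-2s}<\infty$. The terms $\eta_j$ contribute at most $CE_s(T)$. By quasisymmetry, the set $S(\Gamma\cap B(y_i,2r_i))$ contains a disc in $\Gamma_0$ of radius $\approx\ell_i$. These sets have bounded overlap when $r_i$ ranges over a dyadic interval $(2^{-k-1},2^{-k}]$. The sum of $\ell_i^2$ over such indices is therefore bounded independently of $k$. Hence $\sum\ell_i^2r_i^{2-2s}<\infty$ for $s<1$. For $s=1$ we have $\gamma=0$. ∎

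### 3.3. Regularity of the normal

*Proof of necessity in Theorem 2.4.* Condition (a) follows from (F1) and Proposition 3.1.

For (b), take $q$ from Lemma 3.3. Use local coordinates $y=(x,\phi(x)-t)$, where $\Gamma$ is the graph of $\phi$ over a square and $0<t<t_1$. They are bi-Lipschitz, and $t\approx d_\Gamma$. By (3.4), $\int|D^3q|^2t^{3-2s}<\infty$. Since $s<1$, Hardy's inequality gives
$$\int_0^{t_1}|v|^2t^{1-2s}dt\le C|v(t_1)|^2+C\int_0^{t_1}|v'|^2t^{3-2s}dt.$$
Applying it to $D^2q$ on vertical lines, we obtain $\int|D^2q|^2t^{1-2s}<\infty$. By the weighted trace theorem [16, Chapter 1, §10], $\nabla q$ has a trace $n\in H^s$. This trace is also the limit of $\nabla q$ on a.e. vertical line.

By (3.4), $\int\big||\nabla q|^2-1\big|^2t^{-1-2s}<\infty$, so $|n|=1$ a.e. The functions $q(x,\phi(x)-t)$ tend uniformly to zero as $t\to0$, so their $x$-gradients tend weakly to zero. This gives $(n_1,n_2)+n_3\nabla\phi=0$, and hence $n=\pm\nu$ at a.e. point. The last bound in (3.3) gives $n_3\le0$. Thus $n=-\nu$. Finitely many such charts cover $\Gamma$, which proves (b). ∎

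## 4. Construction of nearly conformal mappings

We now assume (a) and (b) and put $f=h|_{\Gamma_0}$. The construction takes place near $\Gamma_0$ and is carried out on each component separately. We write $D(x,t)$ for geodesic discs in $\Gamma_0$ and restrict $t$ to a small interval $(0,t_0)$.

### 4.1. Approximation of the boundary map by similarities

Define
$$L(x,t)^2=\operatorname{area}f(D(x,t)),\qquad\beta(x,t)^2=\min_{|n|=1}\frac1{L(x,t)^2}\int_{f(D(x,t))}|\nu-n|^2,$$
$$a(x,t)^2=\inf_A\frac1{\pi t^2L(x,t)^2}\int_{|z|<t}|f(\exp_xz)-A(z)|^2\,dz.$$
The infimum is over affine maps $A:T_x\Gamma_0\to\mathbf R^3$ whose linear part is a multiple of an isometry. Since $f$ is quasisymmetric and $\Gamma$ is Lipschitz, we have, with $L=L(x,t)$,
$$\Gamma\cap B(f(x),cL)\subset f(D(x,t))\subset B(f(x),CL), \tag{4.1}$$
and for some $\theta>0$
$$c\,(t'/t)^\theta\le\frac{L(x,t')}{L(x,t)}\le C\,(t'/t)^{1/\theta}\qquad(t\le t'). \tag{4.2}$$
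In particular, $a$ is bounded, and $L(x,t)\approx L(x',t)$ for $x'\in D(x,t)$. On $\Gamma_0\times(0,t_0)$ we use the measure
$$d\omega=L(x,t)^{2-2s}\,t^{-3}\,dx\,dt.$$

**Lemma 4.1.** *We have $\int(\beta^2+t^2)\,d\omega<\infty$.*

*Proof.* Averaging over the choices $n=\nu(y')$ gives
$$\beta^2\le L^{-4}\int_{f(D(x,t))}\int_{f(D(x,t))}|\nu(y)-\nu(y')|^2\,dy\,dy'.$$
Fix $y=f(z)$ and $y'=f(z')$, and let $r=\operatorname{dist}(z,z')$. If $z,z'\in D(x,t)$, then $t\ge r/2$ and $x\in D(z,t)$. By (4.1) and (4.2), the integral of $L^{-4}\,d\omega$ over these $(x,t)$ is at most
$$C\int_{r/2}^{t_0}L(z,t)^{-2-2s}\frac{dt}t\le C|y-y'|^{-2-2s}.$$
Thus (b) implies $\int\beta^2d\omega<\infty$.

Next, $\int_{\Gamma_0}L^2dx\le Ct^2$ by Fubini's theorem. Hölder's inequality gives $\int_{\Gamma_0}L^{2-2s}dx\le Ct^{2-2s}$. Hence $\int t^2d\omega\le C\int_0^{t_0}t^{1-2s}dt<\infty$. ∎

**Lemma 4.2.** *We have $\int a^2\,d\omega<\infty$.*

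*Proof.* Fix $(x,t)$ and put $\varepsilon=\beta(x,t)+t$. Normalise $f\circ\exp_x$ by similarities so that it is defined on the unit disc $\mathbb D$, vanishes at $0$, has an image of area one, and has $n=(0,0,1)$ as the minimiser for $\beta$. Write the normalised map as $(v,w)\in\mathbf C\times\mathbf R$.

For a conformal linear map with area factor $J$ and oriented normal $\nu$, one has
$$|v_{\bar z}|^2=\tfrac14J(1-\nu_3)^2,\qquad|\nabla w|^2=J(1-\nu_3^2).$$
Both expressions are at most $J|\nu-n|^2$. Normal coordinates are conformal up to a relative error $O(t^2)$. The area formula therefore gives
$$\int_{\mathbb D}|v_{\bar z}|^2+|\nabla w|^2\le C\varepsilon^2.$$
Subtract from $v$ the Cauchy transform of $v_{\bar z}\mathbf 1_{\mathbb D}$, and apply Poincaré's inequality to $w$. We obtain a holomorphic function $\varphi$ and a constant $w_0$ with
$$\|(v,w)-(\varphi,w_0)\|_{L^2(\mathbb D)}\le C\varepsilon. \tag{4.3}$$

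Let $\varphi_2$ be the part of the Taylor series of $\varphi$ of order at least two. It is orthogonal to $1$, $z$ and $\bar z$, so $\|\varphi_2\|_{L^2(\mathbb D)}\le C(a(x,t)+\varepsilon)$. For $0<\tau<1/2$, its root mean square on $\tau\mathbb D$ is at most $\tau^2$ times that on $\mathbb D$. Using $(\varphi-\varphi_2,w_0)$ as a competitor gives
$$a(x,\tau t)L(x,\tau t)\le\big(C\tau^2a(x,t)+C_\tau\varepsilon\big)L(x,t). \tag{4.4}$$

We claim that there are $c>0$, independent of $\tau$, and $\varepsilon_\tau>0$ such that
$$L(x,\tau t)\ge c\,\tau L(x,t)\qquad\text{if }\varepsilon\le\varepsilon_\tau. \tag{4.5}$$
The normalised maps are uniformly quasisymmetric. By (4.3), any uniform limit of them with $\varepsilon\to0$ is a univalent holomorphic function $\varphi$ with $\varphi(0)=0$. By (4.1), $|\varphi|\ge c$ on $\partial\mathbb D$. The Schwarz lemma for $\varphi^{-1}$ gives $|\varphi'(0)|\ge c$, and so $\sup_{\tau\mathbb D}|\varphi|\ge c\tau$. Compactness and (4.1) now give (4.5).

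Put $X=aL^{1-s}$. From (4.4) and (4.5),
$$X(x,\tau t)\le C\tau^{2-s}X(x,t)+C_\tau\,\varepsilon\,L(x,t)^{1-s}.$$
This also holds when $\varepsilon>\varepsilon_\tau$, because $a$ is bounded. Square it and integrate against $t^{-3}dx\,dt$ over $t'<t<t_0$. We obtain
$$\int_{\{\tau t'<t<\tau t_0\}}a^2d\omega\le C\tau^{2-2s}\int_{\{t'<t<t_0\}}a^2d\omega+C_\tau\int(\beta^2+t^2)\,d\omega.$$
Fix $\tau$ with $C\tau^{2-2s}\le1/2$. The integral over $t>\tau t_0$ is finite, so we can absorb the rest of the first term and let $t'\to0$. Lemma 4.1 completes the proof. ∎

### 4.2. Two extensions

We construct two extensions of $f$. The first has small defect wherever $a$ is small. The second has bounded defect everywhere near $\Gamma_0$.

Fix a smooth radial probability density $\zeta$ supported in $\mathbb D$. For a continuous map $u$ from a closed Riemannian surface into a Euclidean space, put
$$u_t(x)=\int\zeta(z)\,u(\exp_xtz)\,dz.$$
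This is smooth in $(x,t)$ for small $t>0$. Using an oriented orthonormal frame of $\Gamma_0$, define
$$G_1(x,t)=f_t(x)-t\,\frac{\partial_1f_t\times\partial_2f_t}{|\partial_1f_t\times\partial_2f_t|^{1/2}}$$
wherever the denominator is nonzero.

**Lemma 4.3.** *If $\alpha=a(x,2t)+t$ is sufficiently small, then $G_1$ is defined near $(x,t)$, has positive Jacobian there, and satisfies $\delta_{G_1}(x,t)\le C\alpha$.*

*Proof.* Let $A$ be optimal for $a(x,2t)$, with linear part $A'$, conformal factor $\lambda$ and oriented unit normal $n_A$. By quasisymmetry, the root mean square oscillation of $f$ on $D(x,2t)$ is $\approx L(x,t)$. Hence $\lambda\approx L/t$.

Put $\hat A=A\circ\exp_x^{-1}$. At $(x,t)$, the derivatives of $(f-\hat A)_t$ of order $k\le2$ are $O(\alpha Lt^{-k})$. The first derivatives of $\hat A_t$ differ from $(A',0)$ by $O(\lambda t)$, and its second derivatives are $O(\lambda)$. It follows that
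$$D_xG_1=A'+O(\alpha\lambda),\qquad\partial_tG_1=-\lambda n_A+O(\alpha\lambda).$$
The leading part is an orientation-preserving similarity for the product metric of the collar. That metric differs from the Euclidean one by $O(t)$. ∎

For the second extension, take $\Sigma,\Theta,g,\Phi$ from (F3) and equip $\Sigma$ with a smooth metric. The map $f^{-1}\circ\Phi:\Sigma\to\Gamma_0$ is quasiconformal. Its Beltrami coefficient $\mu$ is that of the metric induced by $\Phi$. In particular, $\mu(p)$ is a continuous function of $(p,g(p),dg(p))$.

For an integer $k$ and $0\le j\le k$, let $\Sigma_j$ be $\Sigma$ with the complex structure given by $(1-j/k)\mu$. By the measurable Riemann mapping theorem [2], this is a Riemann surface, and we give it a smooth conformal metric. We take $\Sigma_k=\Sigma$ and identify $\Sigma_0$ with $\Gamma_0$. Then
$$f=\Phi\circ u_k\circ\dots\circ u_1,\qquad u_j:\Sigma_{j-1}\to\Sigma_j,$$
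where each $u_j$ has dilatation at most $1+C/k$.

Embed $\Sigma_j$ isometrically in a Euclidean space, with nearest point projection $\pi$. For $u=u_j$ put
$$\hat u(x,t)=\Big(\pi(u_t(x)),\ \frac t{\sqrt2}\,|D_xu_t(x)|\Big).$$
For maps of the plane we use the same formula without $\pi$. This planar operation commutes with similarities, sends affine maps to affine maps, and sends similarities to similarities.

Locally uniform convergence of $u$ implies convergence of all derivatives of $u_t$. By (F2), we can therefore fix $k$ so large that, for every planar quasiconformal map $u$ of dilatation at most $1+C/k$, the map $\hat u$ is an orientation-preserving local diffeomorphism of the upper half-space into itself.

Finally, put $\hat\Phi(p,t)=\Theta(p,g_t(p)-\Lambda t)$, where $\Lambda>0$ is chosen with $|\partial_tg_t|\le\Lambda/2$. For small $t>0$ this is a smooth bi-Lipschitz embedding into $\Omega$, and $d_\Gamma(\hat\Phi(p,t))\approx t$. The second extension is
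$$G_0=\hat\Phi\circ\hat u_k\circ\dots\circ\hat u_1.$$

We call a map $F$ *controlled* on a subset of the collar if it is smooth there, takes values in $\Omega$, and satisfies
$$|F-f(x)|\le CL,\qquad d_\Gamma(F)\ge\frac LC,\qquad|DF|\le\frac{CL}t,\qquad\det DF\ge\frac{L^3}{Ct^3} \tag{4.6}$$
with $L=L(x,t)$ and a constant $C$. A controlled map has bounded defect.

**Lemma 4.4.** *For some $t_1>0$, the map $G_0$ is defined and controlled on $\Gamma_0\times(0,t_1]$.*

*Proof.* Let $(x_n,t_n)$ be any sequence with $t_n\to0$. We *blow up* along it as follows. On each $\Sigma_j$ take normal coordinates centred at the image of $x_n$. Divide these coordinates, and the variable $t$, by $t_n$ if $j=0$, and by the diameter of the image of $D(x_n,t_n)$ if $j\ge1$. Centre $\mathbf R^3$ at $f(x_n)$ and divide by $L(x_n,t_n)$. By (4.1), this last scale is comparable to the one used on $\Sigma_k$.

Pass to a subsequence. By (F2), each rescaled $u_j$ converges to a quasiconformal map of the plane of dilatation at most $1+C/k$. The maps $\hat u_j$ converge in $C^1_{\rm loc}$ of the upper half-space to the planar extensions of these limits. The rescaled $\Theta$ converges to an invertible linear map, and the rescaled $g$ to a Lipschitz function. Hence $\hat\Phi$ converges in $C^1_{\rm loc}$ to a bi-Lipschitz embedding.

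Thus $G_0$ is defined near $(x_n,t_n)$ for large $n$. After rescaling, it converges in $C^1$ near $(0,1)$ to an orientation-preserving local diffeomorphism with values in the open limit domain. So (4.6) holds along the subsequence with some constant. Since the sequence was arbitrary, the lemma follows. ∎

### 4.3. Gluing the extensions

The two extensions need not be close to each other, even where $\Gamma$ is almost flat. There, however, they are close to affine maps that agree on a plane. This allows a slow transition between them.

Equip $\Gamma_0\times(0,\infty)$ with the metric $t^{-2}(dx^2+dt^2)$. For large $R$ put
$$Z_R=\{t\ge1/R\}\cup\{t<1/R,\ \beta(x,t)\ge1/R\}.$$
Choose a smooth function $\chi_R$ with values in $[0,1]$ and gradient at most $3/R$ in this metric. We require it to vanish within distance $R$ of $Z_R$ and to equal one at distance at least $2R$.

**Lemma 4.5.** *For sufficiently large $R$, Lemma 4.3 applies at every point of $\operatorname{supp}\chi_R$, and*
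$$T=\chi_RG_1+(1-\chi_R)G_0$$
*is controlled on $\Gamma_0\times(0,t_1]$.*

*Proof.* Off $\operatorname{supp}\chi_R$ we use Lemma 4.4. Let $R_n\to\infty$ and $(x_n,t_n)\in\operatorname{supp}\chi_{R_n}$. It suffices to show that, along a subsequence, $a(x_n,2t_n)+t_n\to0$ and (4.6) holds for $T$ at $(x_n,t_n)$ with a fixed constant.

We have $t_n\to0$, and $\beta(x_n,\rho t_n)\to0$ for each fixed $\rho>0$. Blow up as in Lemma 4.4. After passing to a subsequence, the rescaled $\nu\circ\Phi$ converges locally in measure to a constant unit vector $n$. Since $D\Theta^\top\nu$ is a positive multiple of $(-dg,1)$, both $dg$ and $\mu$ converge locally in measure to constants. Consequently, the limit of $g$ is linear, the limit of $\hat\Phi$ is affine, and the limit domain is $\{y\cdot n<0\}$.

The identity map $\Sigma\to\Sigma_j$ has Beltrami coefficient $(1-j/k)\mu$. By (F2), its limit is a quasiconformal map of the plane with constant coefficient, and is therefore affine. Hence the limits of all $u_j$ are affine, and so are those of $f$ and $G_0$.

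By (4.3), the limit $A$ of $f$ is conformal with oriented normal $n$. Let $\lambda>0$ be its conformal factor. It follows that $a(x_n,2t_n)\to0$ and that, in $C^1$ near $(0,1)$,
$$G_1\to A(z)-t\lambda n,\qquad G_0\to A(z)-tb$$
for a constant vector $b$. The limit of $G_0$ takes values in $\{y\cdot n<0\}$, so $b\cdot n>0$.

The gradient bound shows that a subsequence of the rescaled $\chi_{R_n}$ converges in $C^1$ near $(0,1)$ to a constant $\chi\in[0,1]$. Therefore $T$ converges in $C^1$ to
$$A(z)-t\big(\chi\lambda n+(1-\chi)b\big).$$
The vector in brackets has positive component along $n$. This affine map is thus invertible, preserves orientation and sends $(0,1)$ into the open limit domain. This gives (4.6). ∎

*Proof of sufficiency in Theorem 2.4.* Fix $R$ and $T$ as in Lemma 4.5. By (4.6), $T$ extends continuously to $\Gamma_0$ with values $f$. By Lemma 2.8, it agrees near $\Gamma_0$ with a diffeomorphism of $\Omega_0$ onto $\Omega$, which we again call $T$. This diffeomorphism is quasiconformal.

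Compact subsets of $\Omega_0$ contribute a finite amount to $E_s(T)$. Near $\Gamma_0$, (4.6) gives
$$d_\Gamma(T)^{-1-2s}\det DT\,dx\,dt\approx d\omega.$$
It remains to show that $\delta_T^2$ is $\omega$-integrable for small $t$.

At distance more than $2R$ from $Z_R$ we have $T=G_1$, so $\delta_T\le C(a(x,2t)+t)$. Any other point with $t$ sufficiently small lies within distance $2R+1$ of a point $(x',t')$ with $\beta(x',t')\ge1/R$. Then $t'\approx t$ and $D(x',t')\subset D(x,C_Rt)$. By (4.2), this gives $\beta(x,C_Rt)\ge c_R>0$. Since $\delta_T$ is bounded, in both cases
$$\delta_T(x,t)\le C\big(a(x,2t)+t+\beta(x,C_Rt)\big).$$
By (4.2), multiplying $t$ by a constant changes $\omega$ by a bounded factor. Lemmas 4.1 and 4.2 now give $E_s(T)<\infty$. ∎

*Proof of Corollary 2.5.* By (F3) and Alexander's theorem on smooth spheres in $\mathbf R^3$, the set $\overline\Omega$ is homeomorphic to $\overline{\mathbb B}$. Apply the measurable Riemann mapping theorem to the metric induced by $\Phi$ on $\Sigma$. It gives an orientation-preserving conformal map $f:\partial\mathbb B\to\Gamma$. Radial extension then gives (a).

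If $E_s(T)<\infty$, Proposition 3.1 shows that $f^{-1}\circ T$ is a conformal self-map of the sphere. It is therefore a Möbius transformation. ∎

## 5. Behaviour at the critical exponent

### 5.1. Rigidity

*Proof of Theorem 2.6(i).* A round ball is reached by a similarity. Conversely, suppose that $E_s(T)<\infty$ for some $s\ge1$. Then $E_1(T)<\infty$. Take $q$ from Lemma 3.3 with $s=1$ and use the coordinates of Section 3.3. The argument there, with exponent $1/2$, shows that $\nabla q\to-\nu$ on a.e. vertical line.

By (3.4), $\int|\operatorname{dev}D^2q|^2t^{-1}\,dx\,dt<\infty$. Hence $\operatorname{dev}D^2q\to0$ in $L^2(dx)$ along a sequence of levels $t\to0$. For $i,j\in\{1,2\}$,
$$\frac\partial{\partial x_j}\big[\partial_iq(x,\phi(x)-t)\big]=\tfrac13\Delta q\;I_{ij}+O\big(|\operatorname{dev}D^2q|\big).$$
In the limit we obtain, in the sense of distributions,
$$\partial_1\nu_2=\partial_2\nu_1=0,\qquad\partial_1\nu_1=\partial_2\nu_2.$$
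Thus $\nu'=(\nu_1,\nu_2)$ equals $Hx+b$ with constants $H\in\mathbf R$ and $b\in\mathbf R^2$. Since $\nabla\phi=-\nu'/\sqrt{1-|\nu'|^2}$, the graph of $\phi$ lies in a sphere or a plane. As $\Gamma$ is compact and connected, it is a round sphere. ∎

### 5.2. The Willmore energy

Now let $\Gamma$ be a smooth sphere. Fix a smooth orientation-preserving conformal map $\psi:\Gamma\to\partial\mathbb B$, with conformal factor $\lambda$. Put $H=(\kappa_1+\kappa_2)/2$. Let $W$ be the trace-free part of the Weingarten map $d\nu$, extended by $W\nu=0$. Then $\int_\Gamma|W|^2=\mathcal W/2$.

For $x\in\Gamma$ and small $t\ge0$, set
$$S_0(x-t\nu(x))=(1-t\lambda(x))\,\psi(x)+t^2b(x).$$
The smooth field $b$ is determined by
$$b\cdot d\psi(v)=-\tfrac12\lambda\,d\lambda(v)\quad(v\in T_x\Gamma),\qquad b\cdot\psi=\tfrac12\lambda(\lambda-H).$$
By Lemma 2.8, with $\Omega$ as the reference domain, $S_0$ extends from a neighbourhood of $\Gamma$ to a diffeomorphism $\overline\Omega\to\overline{\mathbb B}$. For the principal directions $v_i$ we have
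$$DS_0\,v_i=\big(1+t(\kappa_i-\lambda)\big)d\psi(v_i)-t\,d\lambda(v_i)\,\psi+O(t^2),\qquad DS_0\,\nu=\lambda\psi-2tb.$$
Taking inner products gives
$$DS_0^\top DS_0=\lambda^2\big(1+2t(H-\lambda)\big)(I+2tW)+O(t^2). \tag{5.1}$$
For $T=S_0^{-1}$ we therefore have $\eta=2t|W|+O(t^2)$. Consequently,
$$\lim_{s\nearrow1}(1-s)E_s(S_0^{-1})=\mathcal W. \tag{5.2}$$

For the lower bound put $m_T(r)=r^{-3}\int_{\{d_\Gamma<r\}}\eta^2$.

**Lemma 5.1.** *For every $\Lambda$ there is $c\in(0,1)$ with the following property. Let $T_n$ be quasiconformal maps of $\mathbb B$ onto $\Omega$ with boundary values $\psi^{-1}$. If $r_n\to0$ and $m_{T_n}(r_n)\le\Lambda$, then*
$$\liminf_{n\to\infty}m_{T_n}(cr_n)\ge\tfrac23\mathcal W.$$

*Proof.* We mostly omit the index $n$. Constants depend only on $\Lambda$, $\Omega$ and $S_0$.

Let $U=T\circ S_0$ in $\Omega$ and $U=\mathrm{id}$ outside $\Omega$. This is a homeomorphism of $\mathbf R^3$ of class $W^{1,3}_{\rm loc}$. Extend $\eta$ by zero. By (5.1), $\delta_U\le C(\eta\circ U+d_\Gamma)$ in $\Omega$.

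*Step 1: confinement.* Let $x\in\Gamma$ and $\varphi=\min(|U-x|,r)$. By (2.1),
$$\int|\nabla\varphi|^3\le\int_{U^{-1}(B(x,r))}|DU|^3\le C\int_{B(x,r)}(1+\eta^2)\le Cr^3. \tag{5.3}$$
The Sobolev inequality on spheres gives
$$\int_0^{r/4}\Big(\operatorname*{osc}_{\partial B(x,\sigma)}\varphi\Big)^3\frac{d\sigma}\sigma\le Cr^3.$$
If $c$ is small enough, there is thus $\sigma\in(4cr,r/4)$ for which the oscillation is less than $r/2$. This sphere meets the exterior of $\Omega$, where $\varphi=\sigma$. So $U$ maps the sphere, and hence the ball it bounds, into $B(x,r)$. With $\rho=cr$ we obtain $U(B(x,4\rho))\subset B(x,r)$.

*Step 2: an estimate for $u=U-\mathrm{id}$.* By Step 1 and (2.1),
$$Q_x:=\rho^{-3}\int_{B(x,4\rho)}Q(DU)\le Cr^2+Cr^{-3}\int_{B(x,r)}\eta^2.$$
Hence $\int_\Gamma Q_x\,dx\le Cr^2$. We claim that
$$\int_{B(x,2\rho)}|Du|^2\le C\rho^3Q_x.$$
If $Q_x$ is small, apply Lemma 2.7 to $U$ on $B(x,4\rho)$, after rescaling, with $B'$ outside $\Omega$. Since $U=\mathrm{id}$ on $B'$, the Möbius transformation $N$ is within $CQ_x^{1/2}$ of the identity, and the claim follows. If $Q_x$ is not small, it follows from (5.3). Integrating the claim over $x\in\Gamma$ gives
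$$\int_{\{d_\Gamma<\rho\}}|Du|^2\le C\rho^3.$$

*Step 3: linearisation.* Parametrise this layer by $x-\rho\theta\nu(x)$, with $(x,\theta)\in\Gamma\times(0,1)$. The fields $Y_n=Du/\rho$ are bounded in $L^2(\Gamma\times(0,1))$. So are the fields $u/\rho^2$, since $u=0$ on $\Gamma$. Pass to a subsequence that realises the lower limit and satisfies $Y_n\rightharpoonup Y$.

The expression $Du:W$ contains only tangential derivatives. Integration by parts on $\Gamma$ gives $|\int_\Gamma Du:W\,dx|\le C\int_\Gamma|u|\,dx$ for a.e. $\theta$. Therefore
$$\int_0^1\!\!\int_\Gamma\theta\,Y:W\,dx\,d\theta=0. \tag{5.4}$$

Let $A_n$ be the set where $|Y_n|\le\rho^{-1/4}$, $|u|\le\rho^{3/2}$ and $\theta<1-\rho^{1/2}$. Its complement has measure tending to zero, so $\mathbf 1_{A_n}Y_n\rightharpoonup Y$. On $A_n$ we have $d_\Gamma(U)<\rho$ and $\det DU=1+o(1)$. By (5.1), we also have there
$$\eta\circ U=\delta\big(DU\,(DS_0)^{-1}\big)=2\rho\,|\operatorname{dev}\operatorname{sym}Y_n-\theta W|+O(\rho^{3/2}).$$
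A change of variables, weak lower semicontinuity and (5.4) give
$$\liminf m_{T_n}(\rho)\ge4\int_0^1\!\!\int_\Gamma|\operatorname{dev}\operatorname{sym}Y-\theta W|^2\ge\frac43\int_\Gamma|W|^2=\frac23\mathcal W.\qquad∎$$

*Proof of Theorem 2.6(ii).* The upper bound is (5.2). For the lower bound we may assume $\mathcal W>0$. Let $s_n\nearrow1$ and $(1-s_n)E_{s_n}(T_n)\le C_0$. Precomposition with a Möbius automorphism of $\mathbb B$ does not change $\eta$. By Corollary 2.5, we may therefore assume that $T_n$ has boundary values $\psi^{-1}$.

Write $s=s_n$ and $m=m_{T_n}$. Let $dP=(2-2s)r^{1-2s}dr$, a probability measure on $(0,1)$. By Fubini's theorem,
$$(1-s)E_s(T_n)\ge\frac{1+2s}2\int m\,dP. \tag{5.5}$$
In particular, $P(m>\Lambda)\le C_0/\Lambda$ for $s\ge1/2$.

Fix $\Lambda>C_0$ and a small $\varepsilon>0$. By Lemma 5.1, there is $r_0\in(0,1)$, independent of $n$, such that $m(cr)\ge\frac23\mathcal W-\varepsilon$ whenever $r<r_0$ and $m(r)\le\Lambda$. Hence
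$$\int m\,dP\ge c^{2-2s}\int m(cr)\,dP(r)\ge c^{2-2s}\Big(\frac23\mathcal W-\varepsilon\Big)\Big(r_0^{2-2s}-\frac{C_0}\Lambda\Big).$$
Insert this into (5.5). Let first $n\to\infty$, then $\varepsilon\to0$, and finally $\Lambda\to\infty$. We obtain $\liminf(1-s_n)E_{s_n}(T_n)\ge\mathcal W$. ∎

## 6. Examples

### 6.1. Edges and tips

Let $\Gamma\subset\mathbf R^3$ be a Lipschitz sphere. If $\Omega$ is a polyhedron, its normal is piecewise constant and jumps across edges. It can therefore be reached from the ball with finite $E_s$ exactly when $s<1/2$.

Suppose instead that $\Gamma$ is smooth except at finitely many points, with curvature bounded by a multiple of the inverse distance to these points. Then $\nu\in W^{1,p}(\Gamma)$ for all $p<2$, so every $s<1$ is allowed. This covers conical tips, which are a feature of the profiles of least Stokes drag described by Pironneau [20]. In both cases the energy $E_0$ can be made finite.

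### 6.2. Shells, clamped boundaries and tori

Any two spherical shells satisfy (a), by a radial map. The obstruction for planar annuli discussed in [11] thus does not prevent finite energy for shells.

Next, let $\Omega_0$ be a bounded smooth container with a closed round ball removed from its interior. Let $\Omega$ be the same container with a Lipschitz obstacle of spherical boundary removed instead. By (F3) and the disc theorem, there is a homeomorphism $\overline\Omega_0\to\overline\Omega$ that fixes the wall of the container. Orientation-preserving homeomorphisms of the sphere are isotopic, so it can be adjusted in a collar to be conformal on the obstacle. If the obstacle has an $H^s$ normal, with $0<s<1$, Theorem 2.4 gives a map of finite energy that is clamped on the wall.

Condition (a) is a real restriction in higher genus. On a torus of revolution with radii $R>r$, the class of the meridian has extremal length $r/\sqrt{R^2-r^2}$. Homeomorphisms of solid tori preserve this class up to orientation. Hence, for $0\le s<1$, two solid tori of revolution are related by a map with finite $E_s$ if and only if they have the same ratio $R/r$.

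### 6.3. A negative example: higher dimensions

Let $d\ge4$, let $\Gamma$ be smooth, and suppose that a quasiconformal map $T$ of $\mathbb B$ onto $\Omega$ has $E_s(T)<\infty$ for some $s\ge0$. By Proposition 3.1, its boundary map is conformal. Conformal homeomorphisms between smooth Riemannian manifolds are smooth [15], so $\Gamma$ is locally conformally flat.

This fails whenever $\Gamma$ contains an open piece of $\Sigma\times\mathbf R^{d-3}$ on which the surface $\Sigma\subset\mathbf R^3$ has nonconstant Gauss curvature. Such pieces occur on the boundaries of smooth balls. Thus Corollary 2.5 does not extend to $d\ge4$.

## 7. Summary and future work

For $0<s<1$ we have characterised the Lipschitz shapes in $\mathbf R^3$ that can be reached from a smooth reference domain with finite weighted conformal defect. For topological balls the only condition is $\nu\in H^s$. The upper end of this range is sharp, and for smooth balls the least energy near that end is governed by the Willmore energy.

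For $s=0$ our results show that (a) is necessary, and that it is sufficient if $\nu\in H^{s'}$ for some $s'>0$. We have not characterised the remaining Lipschitz shapes in this case. We have also not addressed the existence of minimisers of $E_s$ or the convergence of an optimisation algorithm based on it.

## Appendix

### A.1. Proof of Lemma 2.7

It suffices to consider a sequence $F_n$ satisfying the hypotheses with $\varepsilon_n\to0$. We prove the estimate for large $n$, with a fixed constant and with $N_n\to\mathrm{id}$.

Let $V_n$ minimise $\int_{B_2}|DV|^3$ with the boundary values of $F_n$. The two maps have the same integral of the Jacobian. The Euler–Lagrange equation and the convexity of $|\cdot|^3$ therefore give
$$c\int_{B_2}\big(|DF_n|+|DV_n|\big)|DF_n-DV_n|^2+\int_{B_2}Q(DV_n)\le\int_{B_2}Q(DF_n). \tag{A.1}$$
In particular, $F_n-V_n\to0$ in $W^{1,3}$.

By Uhlenbeck's interior estimate [25], the sequence $V_n$ is precompact in $C^1_{\rm loc}(B_2)$. Every limit $V$ satisfies $Q(DV)=0$ and equals the identity on a ball. By Liouville's theorem [12], $V=\mathrm{id}$. Thus $V_n\to\mathrm{id}$ in $C^1(\overline B_1)$.

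By the implicit function theorem, there are Möbius transformations $N_n\to\mathrm{id}$ such that $v_n=N_n^{-1}\circ V_n-\mathrm{id}$ is orthogonal in $L^2(B_1)$ to the conformal Killing fields. The trace-free Korn inequality [21] gives
$$\|v_n\|_{H^1(B_1)}\le C\|\operatorname{dev}\operatorname{sym}Dv_n\|_{L^2(B_1)}.$$
Near $I$, the function $Q$ is comparable to the squared distance from the conformal matrices. Hence
$$|\operatorname{dev}\operatorname{sym}Dv_n|\le CQ(DV_n)^{1/2}+C|Dv_n|^2.$$
Since $Dv_n\to0$ uniformly, the last term can be absorbed. This yields
$$\|V_n-N_n\|_{H^1(B_1)}^2\le C\int_{B_2}Q(DF_n).$$

As $|DV_n|\ge1$ on $B_1$, (A.1) gives the same bound for $\int_{B_1}|DF_n-DV_n|^2$. Add to $N_n$ the mean of $F_n-V_n$ over $B_1$, which tends to zero, and apply Poincaré's inequality. ∎

### A.2. Proof of Lemma 2.8

The degree of $T$ on the collar at a point $y$ is the difference of the winding numbers about $y$ of $h|_{\Gamma_0}$ and $T(\cdot,t_1)$. The first is one in $\Omega$ and zero outside $\overline\Omega$. The second is zero outside $\overline\Omega$, because the degree vanishes there. It is also locally constant near $\Gamma$, since $T(\cdot,t_1)$ takes values in $\Omega$.

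The degree is therefore one at all points of $\Omega$ near $\Gamma$. As the Jacobian is positive, each such point has exactly one preimage. So $T$ maps a smaller collar homeomorphically onto a neighbourhood of $\Gamma$ in $\overline\Omega$.

It follows that $h^{-1}\circ T$ is a topological collar of $\Gamma_0$. By uniqueness of collars [13, Essay I], it agrees near $\Gamma_0$ with a homeomorphism of $\overline\Omega_0$. Thus $T$ agrees near $\Gamma_0$ with a homeomorphism $\Omega_0\to\Omega$. In dimension three, a homeomorphism that is a diffeomorphism near a closed set can be replaced by a diffeomorphism without changing it near that set [17, 19]. Applying this to a smaller collar completes the proof. ∎
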